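\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\cX}{\mathcal X}
\newcommand{\cP}{\mathcal P}
\newcommand{\cL}{\mathcal L}
\newcommand{\cT}{\mathcal T}
\newcommand{\sP}{\mathsf P}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator*{\essinf}{ess\,inf}

\title{Optimal Rates of Inference for Conditional Moment Inequalities That Bind on a Manifold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper finds the optimal rates of inference for a conditional moment inequality that binds along an unknown manifold of dimension $k$ and codimension $\nu$. Procedures must be valid under known bounds on the covariate density and on a conditional exponential moment, with no smoothness. Their accuracy is evaluated where the density weighted conditional mean is $\beta$-H\"older in $k$ coordinates, and is infinitely differentiable with a nondegenerate interior minimum in the other $\nu$. For all $\beta>0$ and $k,\nu\ge1$, we determine the minimax exponent for detecting a negative average of this minimum, and for an upper confidence limit on that average. Each exponent has four regimes. Both rates are attained, up to a factor $n^{\varepsilon}$, with finite sample validity and without knowledge of $\beta$. When $\beta<k/(2\nu+4)$, methods that search for a violated unconditional inequality lose a power of $n$: our test is uniformly consistent on a class of alternatives over which no procedure can reliably find such an inequality.
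\end{abstract}

\section{Introduction}

This paper asks how much can be learned from the restriction $E(m(W_i,\theta)|X_i)\ge0$ when it holds with equality on an unknown curve or surface. The usual approach to this restriction uses nonnegative instruments. Each instrument gives an unconditional inequality, and one rejects on finding an instrument whose inequality is violated. Armstrong and Chan (2016) search over the indicators of rectangles at all scales. Their test needs no smoothness of the conditional mean to control size. Where the conditional mean touches zero quadratically, it detects parameters at distance $(\log n/n)^{2/(d_X+4)}$ from the identified set, with $d_X$ the dimension of $X_i$. They compare it with other available tests, and raise the question of optimality among all tests.

That rate uses the data near one contact point. Often there is a manifold of such points. This happens when the conditional mean depends on $X_i$ through a few indices. It also happens, without any special structure, when bounds are intersected over a continuous excluded variable and then averaged over covariates. Pooling observations along the manifold should help, but the manifold must be located first, and size must be controlled even if there is no manifold at all.

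We solve this problem at the level of exponents. Write $X_i=(U_i,V_i)$ with $U_i\in\mathbb R^k$ and $V_i\in\mathbb R^\nu$. We evaluate power where the conditional mean, multiplied by the density of $X_i$, is $\beta$-H\"older in $u$ and is smooth in $v$ with a nondegenerate interior minimum. Let $\Psi$ be the integral of this minimum over $u$. Define
\begin{equation}\label{exponent}
a_q=\min\left\{\frac{2}{4+\nu},\ \frac{2(\beta+\chi)}{2\beta+k},\ \frac{2q\beta}{4\beta+(q-1)k}\right\},
\qquad
\chi=\frac{[k-2\beta(\nu+2)]_+}{8+3\nu+k/(\beta\wedge1)}.
\end{equation}
Among procedures that are valid without smoothness, the smallest detectable value of $-\Psi$ is $n^{-a_3+o(1)}$. The smallest excess of an upper confidence limit over $\Psi$ is $n^{-a_4+o(1)}$.

Formula (\ref{exponent}) shows exactly when instruments are enough. If $\beta\ge k/(2\nu+4)$, the indicator of a tube around an estimate of the manifold attains the optimal exponent, and no bias correction can improve it. If $\beta<k/(2\nu+4)$, every method that must identify a violated instrument loses a power of $n$. The optimal procedure then bounds $\Psi$ by a polynomial functional of the distribution and estimates that polynomial without bias. It establishes that the inequality is violated without learning where.

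\subsection{Related Literature}

The closest papers are Armstrong and Chan (2016), Armstrong (2014a) and Chetverikov (2018), which build on the multiscale tests of D\"umbgen and Spokoiny (2001). The minimax bounds in this literature are driven by violations near a single point. The power comparisons of Armstrong (2018) assume a finite contact set, and the root-$n$ results of Andrews and Shi (2013) concern contact sets of positive probability. Chernozhukov, Lee and Rosen (2013) estimate the contact set in order to lower the critical value of a supremum statistic. Juditsky and Nemirovski (2002) find, up to logarithms, the rates for testing positivity against smooth alternatives separated in $L_p$. Armstrong (2014b) explains why distances tied to the parameter are the relevant ones here. We know of no earlier determination of the optimal exponent for an unknown contact manifold.

Semenova (2023) studies averaged intersection bounds with a minimum over finitely many functions, and Korobka and Semenova (2026) treat a fixed number of inequalities with estimated nuisance functions. Ji, Lei and Spector (2023) use duality to obtain bounds that remain valid when the first stage is wrong. Our tube procedure uses the same principle, together with the kernel evaluation of a continuous treatment rule in Kallus and Zhou (2018). The possibility of one-sided inference without smoothness goes back to Donoho (1988).

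Several tools come from the estimation of functionals. Expansion around a pilot followed by unbiased estimation is due to Bickel and Ritov (1988) and Birg\'e and Massart (1995), and was developed by Robins, Li, Tchetgen and van der Vaart (2008). Quadratic statistics are used to check smoothness by Bull and Nickl (2013). Moment matching priors appear in Lepski, Nemirovski and Spokoiny (1999). The new steps here are the global bounds of Lemmas \ref{column_lem} and \ref{major_lem}, and the construction in Lemma \ref{trough_lem} of a null distribution that conceals a violation along an entire manifold.

\subsection{Notation and Plan for Paper}

The norm $\|\cdot\|_\beta$ is the usual H\"older norm, involving derivatives up to order $\lceil\beta\rceil-1$. We write $\beta_1=\beta\wedge1$, and $\lfloor x\rfloor_2$ for the largest power of two not exceeding $x$. The Lebesgue average over a set $D$ is $\avg_D$. For a $j$-linear form $A$, we write $A[z^j]=A[z,\ldots,z]$. Constants $C$ do not depend on $n$ or on the distribution within the class under discussion, and may change between appearances.

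Section \ref{setup_sec} states the optimal rates. Section \ref{inference_sec} constructs the procedures. Section \ref{power_sec} treats local alternatives and the limits of instruments, and Section \ref{conclusion_sec} concludes. Proofs are in the appendices.

\section{Setup and Optimal Rates}\label{setup_sec}

The data are $n$ independent copies of $(X,Y)$, where $Y$ is scalar and $X=(U,V)$ lies in $\cX=[0,1]^k\times[-1,1]^\nu$, with $k,\nu\ge1$. Validity is required over the class $\cP$ defined by the following condition, in which $L$ is known.

\begin{assumption}\label{valid_assump}
$X$ has a density $p\le L$, and $E(\exp(|Y|/L)|X)\le3$ almost surely.
\end{assumption}

Let $f(x)=E(Y|X=x)$ and
\[
g=pf,\qquad \Psi=\int_{[0,1]^k}\essinf_v g(u,v)\,du .
\]
The null hypothesis is $\cP^0=\{P\in\cP: g\ge0\text{ a.e.}\}$. Accuracy is evaluated over the subclass $\cP_\beta\subset\cP$ that satisfies the next condition, for a fixed sequence of constants $L_j\ge L$. These constants need not be known.

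\begin{assumption}\label{power_assump}
~
\begin{itemize}
\item[a.)] Each partial derivative of $g$ in $v$ of order $j\ge0$, viewed as a function of $u$, has $\|\cdot\|_\beta\le L_j$ for every $v$.
\item[b.)] For each $u$ there is a point $\phi(u)\in[-1+1/L,1-1/L]^\nu$ such that
\[
g(u,v)-g(u,\phi(u))\ge|v-\phi(u)|^2/L\quad\text{for all }v.
\]
\end{itemize}
\end{assumption}

Two problems have this form. In the first, $Y=m(W,\theta)$, and $\cP^0$ states that $\theta$ is in the identified set. The distribution of $X$ is unknown. We return to this problem in Section \ref{power_sec}.

In the second, a latent outcome $W^*$ is bounded above by an observed $W^H$, and $E(W^*|U,V)$ does not depend on $V$. As in Manski (1990),
\[
EW^*\le E\Big[\essinf_v E(W^H|U,V=v)\Big].
\]
Suppose that $V$ is randomized with a known conditional density $p(v|u)$ that is bounded away from zero. The right side then equals $\Psi$ for $Y=W^H/p(V|U)$, and the distribution of $U$ may be unknown. After a change of sign, the same functional is the value of the best individualized rule for a continuous treatment.

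Fix $\alpha\in(0,1)$.

\begin{theorem}\label{upper_thm}
There are a test $T_n$ and a confidence limit $\hat\Psi_n$, depending only on the data and $(\alpha,L,k,\nu)$, such that for every $n$
\[
\sup_{P\in\cP^0}E_PT_n\le\alpha,\qquad \inf_{P\in\cP}P(\hat\Psi_n\ge\Psi)\ge1-\alpha,
\]
and for every $\beta>0$ and $\varepsilon>0$
\[
\inf_{P\in\cP_\beta:\ \Psi\le-n^{-a_3+\varepsilon}}E_PT_n\to1,
\qquad
\sup_{P\in\cP_\beta}P\big(\hat\Psi_n>\Psi+n^{-a_4+\varepsilon}\big)\to0 .
\]
\end{theorem}

\begin{theorem}\label{lower_thm}
Let $L$ be large enough, depending on $(\beta,k,\nu)$, and let $\varepsilon>0$. Every sequence of tests with $\limsup_n\sup_{\cP^0}E_PT_n\le\alpha$ satisfies
\[
\limsup_n\inf_{P\in\cP_\beta:\ \Psi\le-n^{-a_3-\varepsilon}}E_PT_n\le\alpha .
\]
Every sequence of confidence limits with $\liminf_n\inf_{\cP}P(\hat\Psi_n\ge\Psi)\ge1-\alpha$ satisfies
\[
\liminf_n\sup_{P\in\cP_\beta}P\big(\hat\Psi_n\ge\Psi+n^{-a_4-\varepsilon}\big)\ge1-\alpha .
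\]
Both statements remain true if $X$ is known to be uniform and $Y$ is known to be binary.
\end{theorem}

The regimes can be described in terms of $\delta=n^{-\beta/(2\beta+k)}$, which is essentially the accuracy with which $\phi$ can be estimated. A violation of depth $r$ occupies a tube of width $\sqrt r$ around the graph of $\phi$.

\begin{enumerate}
\item If $\beta\ge k/(\nu+2)$, the exponent is $2/(4+\nu)$, as if the manifold were known. Only the codimension matters.
\item If $k/(2\nu+4)\le\beta\le k/(\nu+2)$, the rate is $\delta^2$, the bias from misplacing the tube. This bias cannot be removed. A null distribution can fill the tube with an oscillation that is invisible because its phase is unknown.
\item If $\beta<k/(2\nu+4)$, the energy of such an oscillation can be detected. Bias correction becomes possible, and $\chi$ measures the gain.
\item If $\beta$ is smaller still, the last term in (\ref{exponent}) binds. Frequent small fluctuations of $g$ can then be confused with rare large ones. This is the only regime in which $a_3$ and $a_4$ can differ.
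\end{enumerate}

Table \ref{exp_table} gives some values. Its first row is the exponent guaranteed by Theorem 4.1 of Armstrong and Chan (2016) under quadratic contact.

\begin{table}[h]
\centering
\begin{tabular}{l|cccc}
& $k=2$ & $k=4$ & $k=8$ & $k=30$\\\hline
Multiscale test & .286 & .222 & .154 & .057\\
Best estimated instrument & .400 & .333 & .200 & .063\\
Optimal test ($a_3$) & .400 & .333 & .221 & .094\\
Optimal confidence limit ($a_4$) & .400 & .333 & .221 & .085
\end{tabular}
\caption{Exponents for a Lipschitz Contact Hypersurface ($\beta=\nu=1$)}
\label{exp_table}
\end{table}

\section{Inference}\label{inference_sec}

We first fix $\beta>0$, a small $\tau>0$ and $q\in\{3,4\}$, and construct a statistic $Z$. For $q=4$ it is an upper confidence limit. For $q=3$ we reject when $Z<0$. Put
\[
\delta=n^{-\beta/(2\beta+k)},\quad h=\lfloor\delta^{1/\beta}\rfloor_2,\quad r=n^{-a_q},\quad w=\sqrt r,\quad \omega=n^{-\tau},\quad J=\lceil1/\tau\rceil+3 .
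\]
We write $A\lessapprox B$ if $A\le C\omega^{-c}B$, where $c$ depends only on $(\beta,k,\nu)$ and $C$ may depend on $\tau$. The factor $\omega^{-c}$ is an arbitrarily small power of $n$ when $\tau$ is small. The symbols $K,K_1,K_2,K_3$ denote large enough numbers of the form $C\omega^{-c}$, with $C$ depending only on $(L,\beta,\tau,k,\nu)$.

\subsection{The First Stage}

Let $\sP_h$ be the $L_2$ projection onto functions of $u$ that are polynomials of degree less than $\beta$ on each dyadic cube of side $h$, and let $\sP_h(u,u')$ be its kernel. Let $\mathcal K$ be a smooth function supported in $[-1,1]^\nu$ that integrates to one and has vanishing moments of orders $1$ to $J$. On the first half of the sample, let $\hat g(u,v)$ be the mean of
\[
Y_i\,\sP_h(u,U_i)\,\omega^{-\nu}\mathcal K((v-V_i)/\omega),\qquad v\in\mathcal V=[-1+\omega,1-\omega]^\nu .
\]
Let $\tilde\phi(u)$ be a measurable minimizer of $\hat g(u,\cdot)$ over $\mathcal V$, and put
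\[
\hat\phi=\sP_h\tilde\phi,\qquad \hat g_j(u)=\nabla_v^j\hat g(u,\hat\phi(u)).
\]
We set $Z=+\infty$ unless $n\ge8$, $4(\delta\vee w)\le\omega<1$ and, for all $u$,
\begin{equation}\label{safeguard}
\hat\phi(u)\in\mathcal V,\qquad |\hat g_2(u)^{-1}|\le1/\omega,\qquad|\hat g_3(u)|\le1/\omega .
\end{equation}
In the rest of the construction we condition on the first half of the sample and assume that these conditions hold. All further statistics use the second half.

If $\beta\ge k/(2\nu+4)$, let $\hat S$ be the sample mean of $Y_i(2w)^{-\nu}I(|V_i-\hat\phi(U_i)|_\infty\le w)$, and set $Z=\hat S+Kr/\alpha$.

\subsection{Polynomial Bounds}

Now let $\beta<k/(2\nu+4)$, so that $\lambda=\delta/w\ge1$. Put
\[
s=\lfloor w^{1/\beta}\rfloor_2,\qquad \ell=\lfloor\delta^{1/\beta}\lambda^{-1/\beta_1}\rfloor_2 .
\]
Then $\ell\le s\le h$. We call the dyadic cubes of side $s$ in $[0,1]^k$ \emph{blocks}, and those of side $\ell$ \emph{columns}.

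For $y\in\Omega=[-\omega,\omega]^\nu$, let $G(u,y)$ be the average of $g(u',\hat\phi(u')+y)$ over $u'$ in the column containing $u$. Let $\underline g(u)$ be the average of $\essinf_vg(u',v)$ over the same column, so that $\Psi=\int\underline g$. Let $\Pi$ be the $L_2(\Omega)$ projection onto polynomials in $y$ of degree at most $J$, and put $g_j(u)=\nabla_y^j\Pi G(u,0)$.

We measure the remainder $G-\Pi G$ on bins that widen with the distance from $\hat\phi$. For each integer $t\ge0$ with $2^{t+2}\delta\le\omega$, let $\mathcal B_t$ be the set of cubes of side $2^tw$ centered at the points of $2^tw\mathbb Z^\nu\cap[-2^{t+1}\delta,2^{t+1}\delta]^\nu$. These cubes lie in $\Omega$, and there are at most $(5\lambda)^\nu$ of them. Define
\[
\rho(u)^2=\sum_t\sum_{B\in\mathcal B_t}\big\{\avg_B(G-\Pi G)(u,\cdot)\big\}^2,\qquad Q=\int\rho(u)^2\,du .
\]
The following inequality needs no smoothness and holds for every $z$.

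\begin{lemma}\label{column_lem}
For every $P\in\cP$, every $u$ and every $z\in\mathbb R^\nu$,
\[
\underline g(u)\le\sum_{j=0}^3\frac{g_j(u)[z^j]}{j!}+K\big(|z|^4+\lambda^{-2}|z|^2+r\big)+\rho(u).
\]
\end{lemma}

We may therefore substitute a value of $z$ that depends on the unknown $g$. We use one Newton step toward the minimizer: let $e(u)$ be the column average of $-\hat g_2^{-1}\sP_sg_1$. The function $e$ cannot be estimated to accuracy $w$. It is, however, linear in $g$, so that
\[
M_4=\int\Big\{\sum_{j=0}^3\frac{g_j[e^j]}{j!}+K|e|^4+K\lambda^{-2}|e|^2\Big\}\,du
\]
is a polynomial of degree four in $g$ and has an unbiased estimator.

Under the null we can lower the degree, because the squared slope of a smooth nonnegative function is controlled by its value. On a block $D$, expand $\sP_sg_1$ in a basis of $\mathbb R^\nu$-valued polynomials that is orthonormal for $\avg_D$, and let $\gamma_D$ be the vector of coefficients. Then $e=\sum_i\gamma_{D,i}\pi_{D,i}$ on $D$, where $\pi_{D,i}$ is the column average of $-\hat g_2^{-1}$ times the $i$th basis element. Let $b_D$ be the array with entries $\avg_D(g_3-\hat g_3)[\pi_{D,i},\pi_{D,i'},\pi_{D,i''}]$. Let $\mathcal D$ be the set of blocks with $\avg_D\hat g_0\le\omega^{-\nu-5}\delta$. Then
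\[
M_3=\sum_{D\in\mathcal D}\int_D\Big\{\sum_{j=0}^2\frac{g_j[e^j]}{j!}+\frac{\hat g_3[e^3]}{6}+K\lambda^{-2}|e|^2+K_1\big(|b_D|^2+|\gamma_D|^2\big)g_0\Big\}\,du
\]
is a polynomial of degree three in $g$.

\begin{lemma}\label{major_lem}
For $P\in\cP$ we have $\Psi\le M_4+K_2(r+Q/r)$. For $P\in\cP^0$ we have $0\le M_3+K_2(r+Q/r)$.
\end{lemma}

\subsection{Estimation and Adaptation}

A term $\int F(x_1,\ldots,x_j)\prod_ig(x_i)\,dx_i$ is estimated without bias by averaging $F(X_{i_1},\ldots,X_{i_j})Y_{i_1}\cdots Y_{i_j}$ over distinct indices. Let $\hat M_q$ and $\hat Q$ be the resulting U-statistics, and set
\[
Z=\hat M_q+2K_2\hat Q/r+K_3r/\alpha .
\]
The next theorem covers both ranges of $\beta$.

\begin{theorem}\label{fixed_thm}
If $q=4$, then $P(Z\ge\Psi)\ge1-\alpha$ for all $P\in\cP$. If $q=3$, then $P(Z\ge0)\ge1-\alpha$ for all $P\in\cP^0$. In both cases, for every $\varepsilon>0$ and all small enough $\tau$,
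\[
\sup_{P\in\cP_\beta}P(Z>\Psi+n^{\varepsilon}r)\to0 .
\]
\end{theorem}

To obtain Theorem \ref{upper_thm}, enumerate the pairs $(\beta,\tau)$ of positive rationals, compute $Z$ for the $i$th pair at level $2^{-i}\alpha$, and take the minimum over $i\le n$. Validity follows from the union bound. The rates follow because $a_q$ is continuous in $\beta$, and Assumption \ref{power_assump} for one value of $\beta$ implies it, with other constants $L_j$, for all smaller values.

\section{Local Power}\label{power_sec}

Let $Y=m(W,\theta)$, and write $g_\theta$ for the corresponding function $g$. Let $\bar a$ be the minimum of the first two terms in (\ref{exponent}). Let $\cT_\beta(r)$ be the set of $P\in\cP_\beta$ under which $X$ is uniform and
\[
f(u,v)=|v-\phi(u)|^2-r
\]
for some $\phi$. In the model $m(W,\theta)=W-\theta$, this describes a parameter at distance $r$ from the identified set, at whose boundary the inequality binds exactly on the graph of $\phi$.

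\begin{theorem}\label{local_thm}
Let $\varepsilon>0$.
\begin{itemize}
\item[a.)] Suppose that the law of $(X,m(W,\theta))$ is in $\cP_\beta$ for all $\theta$ near $\theta_0$, and that $g_{\theta_0}$ vanishes on the graph of a function $\phi_0$. Suppose that $g_{\theta_0+t\vartheta}=g_{\theta_0}+t\dot g+o(t)$ uniformly as $t\downarrow0$, with $\int\dot g(u,\phi_0(u))\,du<0$. If $r_n\to0$ and $r_n\ge n^{-a_3+\varepsilon}$, the test of Theorem \ref{upper_thm} rejects $\theta_0+r_n\vartheta$ with probability approaching one.
\item[b.)] For $L$ and any tests $T_n$ as in Theorem \ref{lower_thm},
\[
\limsup_n\inf_{P\in\cT_\beta(n^{-\bar a-\varepsilon})}E_PT_n\le\alpha .
\]
\end{itemize}
\end{theorem}

Part (a) follows from Theorem \ref{upper_thm}, since $\Psi\le\int g_\theta(u,\phi_0(u))\,du$. The two parts match when $a_3=\bar a$. This holds whenever $\chi\le\beta/2$, that is, whenever
\begin{equation}\label{match}
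\{2-(\beta\vee1)\}k\le(16+7\nu)\beta .
\end{equation}
In particular, they match if $\beta\ge2$ or $k\le23\beta$.

We next show that no search over instruments can reach this rate when $\chi>0$. We allow an instrument to be any probability measure on $\cX$, chosen using all of the data.

\begin{theorem}\label{instrument_thm}
Let $L$ be as in Theorem \ref{lower_thm}, and let $r_n=n^{-2\beta/(2\beta+k)-\varepsilon}$ with $\varepsilon>0$. For every sequence of data dependent probability measures $\hat\mu_n$ on $\cX$,
\[
\inf_{P\in\cT_\beta(r_n)}P\Big(\int f\,d\hat\mu_n<0\Big)\to0 .
\]
\end{theorem}

Suppose that a test selects a measure $\hat\mu_n$, and that the probability of rejecting while $\int f\,d\hat\mu_n\ge0$ is at most $\alpha+o(1)$, uniformly. This describes split sample tests with an estimated instrument. It also describes supremum tests, such as the multiscale test, whose critical value bounds the centered process. By Theorem \ref{instrument_thm}, the worst case power of such a test over $\cT_\beta(r_n)$ is at most $\alpha+o(1)$. If $\beta<k/(2\nu+4)$, then $a_3>2\beta/(2\beta+k)$. For small $\varepsilon$, the test of Theorem \ref{upper_thm} therefore has power approaching one uniformly over the same class.

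\section{Conclusion}\label{conclusion_sec}

Under Assumptions \ref{valid_assump} and \ref{power_assump}, formula (\ref{exponent}) gives the optimal exponents for all $\beta$, $k$ and $\nu$. Estimated instruments attain them exactly when $\beta\ge k/(2\nu+4)$. Below this threshold, it is easier to establish that a violation exists than to find one.

We have not determined the factors of order $n^{o(1)}$, and the procedures are not tuned for practical sample sizes. We have not treated a fixed finite smoothness in $v$. When (\ref{match}) fails, our testing bound is sharp over $\cP_\beta$, but we do not know whether the subclass $\cT_\beta$ admits a faster rate.

\appendix

\section{Proof of Theorem \ref{fixed_thm}}

The first term in (\ref{exponent}) gives
\begin{equation}\label{scale0}
1/(nw^\nu)\le r^2 .
\end{equation}
For any $w\le\delta$, with $\lambda$ and $\ell$ defined from $w$ as in Section \ref{inference_sec}, direct substitution gives
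\begin{equation}\label{identity}
n^2w^{8+3\nu}\delta^{-\nu}\ell^k\asymp n^{\{k-2\beta(\nu+2)\}/(2\beta+k)}\lambda^{-(8+3\nu+k/\beta_1)} .
\end{equation}
Let $\beta<k/(2\nu+4)$. The second term in (\ref{exponent}) gives $\lambda\le n^{\chi/(2\beta+k)}$, so the right side of (\ref{identity}) is at least one. With the third term in (\ref{exponent}), we obtain
\begin{equation}\label{scales}
w^{-2\nu}\lambda^\nu\ell^{-k}\le Cn^2r^4,\qquad n^{-q}s^{-(q-1)k}\le Cr^2,\qquad\delta^q\le r .
\end{equation}
In particular $\delta^2\le w$.

\subsection{The Polynomial Bounds}

\begin{proof}[Proof of Lemma \ref{column_lem}]
Assumption \ref{valid_assump} bounds $|g|$. Equivalence of norms on polynomials therefore gives $|\nabla^j_y\Pi G|\le C\omega^{-j}$ on $\Omega$ for $j\le4$. If $|z|>\omega/8$, then $|\underline g|$ and each $|g_j[z^j]|$ are at most $C\omega^{-4}|z|^4$, and the claim follows.

Otherwise let $t\ge0$ be the smallest integer with $|z|\le2^t\delta$. Then $2^{t+2}\delta\le\omega$ and $2^tw\le w+2|z|/\lambda$. The point $z$ is a convex combination of the corners of a lattice cell containing it, and these corners are centers of cubes in $\mathcal B_t$. Let $\mu$ be the corresponding mixture of uniform distributions on those cubes. It has mean $z$ and is supported within $C2^tw$ of $z$. Since $\mu$ is a probability measure with a density,
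\[
\underline g(u)\le\int G(u,\cdot)\,d\mu\le\int\Pi G(u,\cdot)\,d\mu+\rho(u)\le\Pi G(u,z)+C\omega^{-2}(2^tw)^2+\rho(u).
\]
Finally, $\Pi G(u,z)$ differs from its cubic Taylor polynomial by at most $C\omega^{-4}|z|^4$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{major_lem}]
We have $\int\rho\le\sqrt Q\le r+Q/r$. The first claim follows by setting $z=e(u)$ in Lemma \ref{column_lem} and integrating.

Let $g\ge0$. By Lemma \ref{column_lem}, there is $K'\lessapprox1$ with $K'\ge\sup|g_1|$ such that
\[
0\le g_0+Kr+\rho+g_1[z]+K'|z|^2\quad\text{for }|z|\le1 .
\]
Taking $z=-g_1/(2K')$ gives $|g_1|^2\le4K'(g_0+Kr+\rho)$. By Bessel's inequality,
\begin{equation}\label{slope}
|\gamma_D|^2\le4K'\avg_D(g_0+Kr+\rho).
\end{equation}
By (\ref{safeguard}), the quantities $|\pi_{D,i}|$, $|b_D|$ and $|\gamma_D|$ are all $\lessapprox1$. Hence
\[
\avg_D\Big\{\frac{(g_3-\hat g_3)[e^3]}6+K|e|^4\Big\}\lessapprox|b_D||\gamma_D|^3+|\gamma_D|^4\le2\big(|b_D|^2+|\gamma_D|^2\big)|\gamma_D|^2 .
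\]
By (\ref{slope}), the left side is at most $K_1(|b_D|^2+|\gamma_D|^2)\avg_Dg_0$ plus a term that is $\lessapprox\avg_D(r+\rho)$. Now set $z=e(u)$ in Lemma \ref{column_lem}, integrate over the blocks in $\mathcal D$, and use $\underline g\ge0$.
\end{proof}

\subsection{Validity}

If $\beta\ge k/(2\nu+4)$, the mean of $\hat S$ is the integral over $u$ of an average of $g(u,\cdot)$, so it is at least $\Psi$. Its variance is at most $C/(nw^\nu)\le Cr^2$. Chebyshev's inequality gives both validity claims, since $\Psi\ge0$ on $\cP^0$. In the other case we use the following lemma.

\begin{lemma}\label{var_lem}
For $P\in\cP$, we have $var(\hat M_q)\lessapprox r^2$ and $var(\hat Q)\le C(r^2Q+r^4)$.
\end{lemma}

\begin{proof}
For a U-statistic with a symmetric kernel of order $j$, the variance formula of Hoeffding (1948) gives the bound $C\sum_{i=1}^jn^{-i}\zeta_i$. Here $\zeta_i$ is the second moment of the conditional expectation of the kernel given $i$ of its arguments.

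For $u\in D$, each of $e(u)$, $\gamma_D$ and $b_D$ is an affine functional of $g$, with constant term $\lessapprox1$ and a kernel that is $\lessapprox s^{-k}$ and supported over $D$. Each term of $M_q$ contains at most one further factor $g_j(u)$, and integration of that factor against a bounded function of $u$ gives a kernel $\lessapprox1$. Thus the part of $M_q$ of degree $j$ has a symmetric kernel satisfying
\[
|F(x_1,\ldots,x_j)|\lessapprox s^{-k(j-1)}I(u_1,\ldots,u_j\text{ lie in one block}).
\]
Integrating $j-i$ arguments against $g$ gives the same bound with $i$ in place of $j$. Since $p$ and $E(Y^2|X)$ are bounded, $\zeta_i\lessapprox s^{-k(i-1)}$. The sequence $n^{-i}s^{-k(i-1)}$ is geometric, and its terms at $i=1$ and $i=q$ are at most $Cr^2$ by (\ref{scale0}) and (\ref{scales}).

Next, let $S_t$ map $g$ to the function of $(u,y)$ that equals $\avg_B(G-\Pi G)(u,\cdot)$ for $y\in B\in\mathcal B_t$, and zero elsewhere. This map is a measure preserving shear followed by a restriction and orthogonal projections. It is therefore a contraction in $L_2$, and its rank is at most $\ell^{-k}(5\lambda)^\nu$. We have $Q=\langle g,Ag\rangle$ with $A=\sum_t(2^tw)^{-\nu}S_t^*S_t$. The operator and Hilbert--Schmidt norms satisfy
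\[
\|A\|\le2w^{-\nu},\qquad\|A\|_{HS}^2\le Cw^{-2\nu}\lambda^\nu\ell^{-k}.
\]
For $\hat Q$ we have $\zeta_1\le C\|Ag\|^2\le C\|A\|Q$ and $\zeta_2\le C\|A\|_{HS}^2$. The claim follows from (\ref{scale0}) and (\ref{scales}).
\end{proof}

By Chebyshev's inequality, with probability at least $1-\alpha$ we have both $M_q-\hat M_q\lessapprox r/\sqrt\alpha$ and
\[
\hat Q\ge Q-C\alpha^{-1/2}r(\sqrt Q+r)\ge Q/2-Cr^2/\alpha .
\]
On this event $Z\ge M_q+K_2(r+Q/r)$, if $K_3$ is large enough. Lemma \ref{major_lem} gives the validity claims.

\subsection{Accuracy}

Let $P\in\cP_\beta$ and let $\tau$ be small. Put $e_0=\phi-\hat\phi$ and $H(u)=\nabla^2_vg(u,\phi(u))$.

\begin{lemma}\label{pilot_lem}
With probability approaching one uniformly over $\cP_\beta$, condition (\ref{safeguard}) holds and, for all $u$,
\[
|e_0|+|\hat g_2-H|+|\hat g_3-\nabla_v^3g(u,\hat\phi)|\lessapprox\delta,\qquad|\hat g_0-g(u,\phi)|\le\omega^{-\nu-5}\delta .
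\]
On the same event, within each dyadic cube of side $h$, we have $\|\hat\phi\|_\beta\lessapprox1$ and
\[
|e_0(u)-e_0(u')|\lessapprox\delta(|u-u'|/h)^{\beta_1}.
\]
\end{lemma}

\begin{proof}
Assumption \ref{power_assump} gives $H\succeq(2/L)I$. Hence $g(u,\cdot)$ is uniformly strongly convex on a ball of fixed radius around $\phi(u)$. Quadratic growth gives $|\phi(u)-\phi(u')|^2\le C|u-u'|^{\beta_1}$. Since $|\nabla_vg(u,\phi(u'))|\le C|u-u'|^{\beta_1}$, strong convexity improves this to $|\phi(u)-\phi(u')|\le C|u-u'|^{\beta_1}$. Using the implicit function theorem when $\beta>1$, we get $\|\phi\|_\beta\le C$ in all cases.

For $j\le3$, the bias of $\nabla_v^j\hat g$ is at most $C(h^\beta+\omega^J)\le C\delta$, and its variance is at most $C\omega^{-2j-\nu}/(nh^k)\le C\omega^{-6-\nu}\delta^2$. The effective sample size $nh^k\omega^\nu$ grows as a power of $n$. Bernstein's inequality on a grid of polynomial size therefore gives
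\[
\max_{j\le3}\ \sup_{u,\ v\in\mathcal V}|\nabla_v^j(\hat g-g)|\le\omega^{-\nu-4}\delta
\]
with probability approaching one. On this event, quadratic growth shows that $\tilde\phi$ is uniformly consistent, and hence interior to $\mathcal V$. Its first order condition and strong convexity give $|\tilde\phi-\phi|\lessapprox\delta$. The projection $\sP_h$ is bounded in the supremum norm and reproduces polynomials, so $|e_0|\lessapprox\delta$. The first display of the lemma and (\ref{safeguard}) follow by Taylor expansion.

On a cube of side $h$, the difference between $\hat\phi$ and the Taylor polynomial of $\phi$ is a polynomial of size $\lessapprox h^\beta$. Its derivatives of order $j$ are thus $\lessapprox h^{\beta-j}$. This gives the last two claims.
\end{proof}

We work on this event. If $\beta\ge k/(2\nu+4)$, then $\delta\le w$, and the mean of $\hat S$ exceeds $\Psi$ by at most $C(w+\sup|e_0|)^2\lessapprox r$. Chebyshev's inequality completes the proof in this case.

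Let $\beta<k/(2\nu+4)$. Taylor expansion in $y$ gives $|G-\Pi G|\le C\omega^{J+1}\le C/n$. Hence $Q\le Cw^{-\nu}n^{-2}\le Cr^2$. It also shows that, for $j\le3$, $g_j$ is within $C/n$ of the column average of $\nabla^j_vg(u,\hat\phi(u))$.

Let $d(u)=\nabla_vg(u,\hat\phi(u))$. Then $|d+He_0|\lessapprox\delta^2\le w$. On a column, the oscillation of $e_0$ is $\lessapprox\delta(\ell/h)^{\beta_1}\le Cw$, and that of $H$ is at most $C\ell^{\beta_1}\le Cw/\delta$. It follows that $|g_1-d|\lessapprox w$. On each block $\|d\|_\beta\lessapprox1$, so $|\sP_sd-d|\lessapprox s^\beta\le w$. Together these give $|\sP_sg_1+He_0|\lessapprox w$. Since $|\hat g_2^{-1}H-I|\lessapprox\delta$, we conclude that
\[
|e-e_0|\lessapprox w,\qquad|e|\lessapprox\delta .
\]

The function $e$ is constant on columns, so the column averaging in $g_j$ does not change $\int_Dg_j[e^j]$. By Taylor expansion, for each block $D$,
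\[
\avg_D\Big\{\sum_{j=0}^3\frac{g_j[e^j]}{j!}-g(u,\hat\phi+e)\Big\}\lessapprox\delta^4+\frac1n\le2r .
\]
Moreover $g(u,\hat\phi+e)-g(u,\phi)\le C|e-e_0|^2\lessapprox r$ and $|e|^4+\lambda^{-2}|e|^2\lessapprox r$. Thus $M_4-\Psi\lessapprox r$.

For $q=3$, note that $|b_D|+|\gamma_D|\lessapprox\delta$, where the bound on $b_D$ uses that $\pi_{D,i}$ is constant on columns. Replacing $g_3$ by $\hat g_3$ changes the block average by $\lessapprox\delta^4$. For $D\in\mathcal D$ we have $\avg_Dg_0\lessapprox\delta$, so the last term in $M_3$ contributes $\lessapprox\delta^3\le r$. For $D\notin\mathcal D$, Lemma \ref{pilot_lem} gives $\int_Dg(u,\phi(u))\,du\ge0$. Hence
\[
M_3-\Psi\le M_3-\sum_{D\in\mathcal D}\int_Dg(u,\phi(u))\,du\lessapprox r .
\]

In both cases Lemma \ref{var_lem} now gives $Z\le\Psi+O_P(\omega^{-c}r)$ uniformly over $\cP_\beta$. Taking $\tau<\varepsilon/c$ completes the proof. \qed

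\section{Proofs of Theorem \ref{lower_thm} and Theorem \ref{local_thm}(b)}\label{lower_sec}

Throughout this appendix $X$ is uniform, and $Y=\pm L$ with conditional probabilities $(1\pm f(X)/L)/2$. We take $L\ge2$ so large that all the conditional means below satisfy $|f|\le L/2$. Here $g=2^{-\nu}f$. The likelihood ratio of a mean $f^0+\Delta$ to a mean $f^0$ is
\begin{equation}\label{lr}
\prod_{i=1}^n\{1+\Delta(X_i)\sigma_i\},\qquad\sigma_i=\frac{Y_i}{L^2+Y_if^0(X_i)} .
\end{equation}
We have $|\sigma_i|\le1$, and $E(\sigma_i|X_i)=0$ under $f^0$. Call two sequences of priors on $f$ \emph{indistinguishable} if the total variation distance between the resulting laws of the sample tends to zero.

\begin{lemma}\label{trough_lem}
For every $\varepsilon>0$, there are indistinguishable priors on $\cT_\beta(n^{-\bar a-\varepsilon})$ and on $\cP^0$.
\end{lemma}

\begin{lemma}\label{sparse_lem}
Let $\beta<k/4$, $q\in\{3,4\}$ and $\varepsilon>0$. There are numbers $r_n\asymp n^{-2q\beta/\{4\beta+(q-1)k\}-\varepsilon}$ and indistinguishable priors, the first on $\cP_\beta$ and the second on $\cP$, for which the following hold with prior probability approaching one.
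\begin{itemize}
\item[a.)] If $q=3$, then $\Psi\le-r_n$ under the first prior and $g\ge0$ under the second.
\item[b.)] If $q=4$, then $\Psi=-2r_n$ under the first prior and $\Psi\ge-r_n$ under the second.
\end{itemize}
\end{lemma}

The average rejection probabilities of any test under indistinguishable priors differ by $o(1)$. Lemma \ref{trough_lem} therefore gives Theorem \ref{local_thm}(b). If $a_q=\bar a$, it also gives Theorem \ref{lower_thm}: use $\varepsilon/2$ in place of $\varepsilon$ and, for a confidence limit, consider the event $\{\hat\Psi_n\ge0\}$. If $a_q<\bar a$, the last term in (\ref{exponent}) is less than $1/2$, so that $\beta<k/4$. We then use Lemma \ref{sparse_lem} with $\varepsilon/2$ and, for a confidence limit, the event $\{\hat\Psi_n\ge-r_n\}$.

\subsection{Proof of Lemma \ref{trough_lem}}

Let $r=n^{-\bar a-\varepsilon}$ and $w=\sqrt r$. If $\bar a=2/(4+\nu)$, compare $f=|v|^2-r$ with its positive part. The Kullback--Leibler divergence is at most $Cnr^{2+\nu/2}\to0$.

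Otherwise $w=w_0n^{-\varepsilon/2}$, where $w_0=n^{-(\beta+\chi)/(2\beta+k)}\le\delta$. Let $h$ be as in Section \ref{inference_sec}, and put $\ell=\lfloor\delta^{1/\beta}(w_0/\delta)^{1/\beta_1}\rfloor_2$. By (\ref{identity}), whether or not $\chi$ is zero,
\begin{equation}\label{critical}
n^2w_0^{8+3\nu}\delta^{-\nu}\ell^k\le C .
\end{equation}
Also $n\delta^2h^k\le1$. Below, $N$ is a fixed integer that will be taken large.

\paragraph{Step 1: the priors.}
Let $C_j$ be the dyadic cubes of side $h$, with centers $u_j$. Let $C_j^*$ be the concentric cubes of side $2h$, intersected with $[0,1]^k$. Fix a smooth $\psi:\mathbb R^k\to[0,1]$ that is supported in $(-1,1)^k$ and equals one on $[-1/2,1/2]^k$.

If $\beta\ge1$, let $e_{ji}(u)$ be the $i$th coordinate of $\delta(u-u_j)/h$, for $1\le i\le k$. If $\beta<1$, let $e_{ji}(u)=\ell^\beta\psi((u-u_{ji})/\ell)$, where $u_{j1},u_{j2},\ldots$ are the centers of the dyadic cubes of side $\ell$ in $C_j$. In both cases,
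\begin{equation}\label{separate}
u,u'\in C_j,\ \ |u-u'|_\infty\ge2\ell\quad\Longrightarrow\quad\max_i|e_{ji}(u)-e_{ji}(u')|\ge w_0/C .
\end{equation}
Let $\xi_{ji}$, $i\ge0$, be independent vectors in $\mathbb R^\nu$ with a fixed smooth density supported in the unit ball. Write $\xi_j=(\xi_{ji})_i$, and write $\xi_{-j}$ for the remaining vectors. Put
\[
\phi(u)=\sum_j\psi\Big(\frac{u-u_j}h\Big)\Big\{\delta\xi_{j0}+\sum_{i\ge1}\xi_{ji}e_{ji}(u)\Big\},\qquad f_\xi=|v-\phi(u)|^2-r .
\]
The supports have bounded overlap, so $|\phi|\le C\delta$ and $\|\phi\|_\beta\le C$. Thus $f_\xi$ defines a member of $\cT_\beta(r)$ when $L$ and $n$ are large.

Take a real Schwartz function $\Lambda_0$ on $\mathbb R^\nu$ with $\Lambda_0(0)=2$ whose Fourier transform has compact support not containing the origin. Dilate it to a function $\Lambda$ that is at least one on the ball $|z|^2\le1+\sup|\Lambda_0|$. Then $|z|^2-1+\Lambda(z)\ge0$ everywhere. Consequently
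\[
f_\xi+\kappa\ge0,\qquad\text{where }\kappa(u,v)=r\Lambda\big((v-\phi(u))/w\big).
\]
We show that the priors $f_\xi$ and $f_\xi+\kappa$ are indistinguishable.

\paragraph{Step 2: reduction to one cube.}
Consider the mixture with mean $f_\xi+t\kappa$, for $0\le t\le1$. Let $S$ be the score for $t$ when $\xi$ is known. The score of the mixture is $E(S|\text{data})$. The total variation distance between $t=0$ and $t=1$ is therefore at most $\sup_tE_t|E_t(S|\text{data})|$. Fix $t$ and drop it from the notation.

Write $S=\sum_jS_j$, where $S_j$ collects the observations with $U_i\in C_j$, and let $R_j=E(S_j|\text{data},\xi_{-j})$. Then $E(S|\text{data})=E(\sum_jR_j|\text{data})$. The vector $\xi_j$ affects only observations over $C_j^*$. So $R_j$ is a function of those observations and of the $\xi_{j'}$ for which $C_{j'}^*$ meets $C_j^*$. Given all the $X_i$, each $R_j$ has mean zero, and $R_j$ and $R_{j'}$ are independent if $|u_j-u_{j'}|_\infty>4h$. Hence $E(\sum_jR_j)^2\le9^k\sum_jER_j^2$. It suffices to show that this sum tends to zero uniformly in $t$.

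Fix $j$ and $\xi_{-j}$, and let $E_j$ denote prior expectation over $\xi_j$. Let $f^0$ equal $|v|^2$ over $C_j^*$ and $f_\xi+t\kappa$ elsewhere. It does not depend on $\xi_j$. Write $E^0$ for expectation under $f^0$. The difference $\Delta=f_\xi+t\kappa-f^0$ equals $B+t\kappa^*$, where
\[
B=(f_\xi-|v|^2)I(u\in C_j^*),\qquad\kappa^*=\kappa I(u\in C_j^*).
\]
Let $\kappa_j=\kappa I(u\in C_j)$. Let $\cL$ be the likelihood ratio (\ref{lr}), and put $\bar\cL=E_j\cL$. We have $|\Delta|\le C\delta$, and $\Delta$ vanishes outside a set of probability at most $Ch^k$. So for every fixed real $a$,
\begin{equation}\label{moments}
E^0\cL^a\le(1+C\delta^2h^k)^n\le C .
\end{equation}
Now $R_j=A/\bar\cL$ with $A=E_j(S_j\cL)$, and $|R_j|\le n$. Split according to whether $\bar\cL\ge n^{-\varepsilon}$. Markov's and Jensen's inequalities and (\ref{moments}) give
\begin{equation}\label{split}
E(R_j^2|\xi_{-j})=E^0(A^2/\bar\cL)\le n^{\varepsilon}E^0A^2+Cn^{2-N\varepsilon}.
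\end{equation}

We have $S_j\cL=\sum_i\kappa_j(X_i)\sigma_i\prod_{i'\ne i}\{1+\Delta(X_{i'})\sigma_{i'}\}$. Expand the product. Terms involving different sets of $\sigma_i$ are orthogonal under $f^0$, and a set of size $l+1$ arises in $l+1$ ways. With $\|\cdot\|$ the Lebesgue $L_2$ norm on powers of $\cX$, this gives
\begin{equation}\label{expand}
E^0A^2\le\sum_{l\ge0}\frac{(l+1)n^{l+1}}{l!}\big\|E_j(\kappa_j\otimes\Delta^{\otimes l})\big\|^2 .
\end{equation}
We split $\Delta^{\otimes l}$ into $B^{\otimes l}$ and $\Delta^{\otimes l}-B^{\otimes l}$.

\paragraph{Step 3: terms with one oscillating factor.}
Write $\Lambda$ as the $N$th power of the Laplacian applied to a Schwartz function $\Lambda_N$. On $C_j$, the derivative of $\phi$ in $\xi_{j0}$ is $\delta I$. Hence $\kappa_j$ equals $(w/\delta)^{2N}$ times the $N$th power of the Laplacian in $\xi_{j0}$ applied to
\[
r\Lambda_N((v-\phi(u))/w)\,I(u\in C_j).
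\]
This function has norm at most $C/\sqrt n$. So do $B$ and its derivatives in $\xi_{j0}$. Integrate by parts against the smooth density of $\xi_{j0}$ and use the Leibniz rule to obtain
\[
\big\|E_j(\kappa_j\otimes B^{\otimes l})\big\|\le(w/\delta)^{2N}(l+1)^{2N}(C/\sqrt n)^{l+1}.
\]
These terms contribute at most $C(w/\delta)^{4N}\le Cn^{-2N\varepsilon}$ to (\ref{expand}).

\paragraph{Step 4: the remaining terms.}
We claim that, for all $F\in L_2(\cX)$,
\begin{equation}\label{operator}
E_j\langle\kappa_j,F\rangle^2\le\Gamma\|F\|^2,\qquad\Gamma=Cr^2w^{2\nu}\delta^{-\nu}\ell^k .
\end{equation}
Extend $F$ by zero, and let $\hat F(u,\zeta)$ be its Fourier transform in $v$. On $C_j$ write $\phi=z+\phi^0$, where $z=\delta\xi_{j0}$ is independent of $\phi^0$ and has density at most $C\delta^{-\nu}$. Plancherel's identity in $z$ gives
\[
E_j\langle\kappa_j,F\rangle^2\le Cr^2w^{2\nu}\delta^{-\nu}\int|\hat\Lambda(w\zeta)|^2\,E_j\Big|\int_{C_j}\hat F(u,\zeta)\exp\{\mathrm i\zeta'\phi^0(u)\}\,du\Big|^2d\zeta .
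\]
On the support of the integrand $|\zeta|\ge1/(Cw)$. The characteristic function of $\xi_{ji}$ decreases faster than any power. By independence and (\ref{separate}),
\[
\big|E_j\exp\{\mathrm i\zeta'(\phi^0(u)-\phi^0(u'))\}\big|\le I(|u-u'|_\infty<2\ell)+C(w/w_0)^N .
\]
For large $N$, the integral of the right side over $u'$ is at most $C\ell^k$. By Schur's test, the inner expectation is at most $C\ell^k\int|\hat F(u,\zeta)|^2du$. This proves (\ref{operator}).

By duality, (\ref{operator}) gives $\|E_j(\kappa_jW)\|^2\le\Gamma E_jW^2$ for every scalar function $W$ of $\xi_j$. Summing over an orthonormal basis gives $\|E_j(\kappa_j\otimes W)\|^2\le\Gamma E_j\|W\|^2$ when $W$ takes values in a Hilbert space. We apply this to $W=\Delta^{\otimes l}-B^{\otimes l}$, which vanishes for $l=0$ and otherwise satisfies
\[
\|W\|\le l\|\kappa^*\|(C/\sqrt n)^{l-1},\qquad\|\kappa^*\|^2\le Cr^2w^\nu h^k .
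\]
These terms contribute at most $Cn^2\Gamma r^2w^\nu h^k$ to (\ref{expand}).

There are $h^{-k}\le Cn$ cubes. Combining (\ref{split}) with Steps 3 and 4, for $N$ large,
\[
\sum_jER_j^2\le Cn^{\varepsilon}\,n^2w^{8+3\nu}\delta^{-\nu}\ell^k+o(1)\le Cn^{\varepsilon-(8+3\nu)\varepsilon/2}+o(1)\to0,
\]
where the second inequality is (\ref{critical}). \qed

\subsection{Proof of Lemma \ref{sparse_lem}}

Let $s=\lfloor n^{-q/\{4\beta+(q-1)k\}-\varepsilon/(2\beta)}\rfloor_2$ and $\eta=s^\beta$. Since $\beta<k/4$, we have $ns^k\le1$ and $s^{k/2}=o(\eta)$. Let $u_j$ now be the centers of the dyadic cubes of side $s$, and put $\psi_j(u)=\psi(2(u-u_j)/s)$. These functions have disjoint supports. The numbers $c_1=\sum_j\int\psi_j$ and $c_2=\sum_j\int\psi_j^2$ do not depend on $n$. Put
\[
R=16c_1/c_2,\qquad\pi=\eta^2/R^2,\qquad r_n=2^{-\nu}c_2\eta^2/8 .
\]
Both priors have the form
\[
f(u,v)=|v|^2+\sum_j\psi_j(u)(A_j+B_jv_1),
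\]
where the $(A_j,B_j)$ are independent copies of a pair $(A,B)$. Let $\xi$ and $\xi'$ be symmetric signs and let $\iota$ be Bernoulli with mean $\pi$, all independent. The pair $(A,B)$ is given by
\[
\begin{array}{c|cc}
&\text{first prior}&\text{second prior}\\\hline
q=3&\big(R\pi+\eta\sqrt{1-\pi}\,\xi',\ \eta\xi\big)&(R\iota,\ R\iota\xi)\\
q=4&(0,\ \eta\xi)&(0,\ R\iota\xi).
\end{array}
\]

Under the first prior the coefficients are $O(s^\beta)$, so $P\in\cP_\beta$ for large $L$ and $n$. Minimization over $v$ gives $2^\nu\Psi=c_1s^k\sum_jA_j-c_2\eta^2/4$. For $q=4$ this is $\Psi=-2r_n$. For $q=3$ we have $s^k\sum_jA_j=\eta^2/R+O_P(\eta s^{k/2})$, so $\Psi=-\{3/2+o_P(1)\}r_n$.

Under the second prior with $q=3$, we have $f\ge0$ because $|v_1|\le1$. With $q=4$, we have $2^\nu\Psi\ge-c_1s^k\sum_j|B_j|$. Since $\pi s^{-k}\to\infty$, this gives $\Psi\ge-\{1/2+o_P(1)\}r_n$.

It remains to compare the laws of the sample. The joint moments of $(A,B)$ of order less than $q$ agree under the two priors, and those of order $l\ge q$ differ by at most $C^l\eta^2$. Condition on the $X_i$, so that the cubes are independent, and let $n_j$ be the number of observations over the $j$th cube. Expand (\ref{lr}) for this cube with $f^0=|v|^2$. The two mixture likelihood ratios differ by at most $C^{n_j}\eta^2I(n_j\ge q)$, and the first is at least $2^{-n_j}$. The chi-squared divergence of the second mixture from the first is therefore at most $C^{n_j}\eta^4I(n_j\ge q)$. The same bound holds for the Kullback--Leibler divergence. Adding over cubes and averaging over the $X_i$, the total divergence is at most
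\[
s^{-k}\eta^4\sum_{l\ge q}\frac{(Cns^k)^l}{l!}\le Cn^qs^{4\beta+(q-1)k}\to0 .
\]
Pinsker's inequality completes the proof. \qed

\section{Proof of Theorem \ref{instrument_thm}}

Use the prior on $\phi$ from Step 1 of the proof of Lemma \ref{trough_lem}, with $f=|v-\phi(u)|^2-r_n$. Define $\cL$ and $\bar\cL$ for the $j$th cube as in Step 2 with $t=0$. Since $r_n\le\delta$, the bound (\ref{moments}) holds. Put $Z_j=(E_j\cL^2)^{1/2}/\bar\cL$. For every fixed $N\ge1$, the Cauchy--Schwarz and Jensen inequalities give
\[
E(Z_j^N|\xi_{-j})=E^0\big\{(E_j\cL^2)^{N/2}\bar\cL^{1-N}\big\}\le\big(E^0E_j\cL^{2N}\big)^{1/2}\big(E^0E_j\cL^{2-2N}\big)^{1/2}\le C .
\]

Fix $x=(u,v)$ with $u\in C_j$. The event $f(x)\le r_n$ places $\phi(u)$ in a ball of radius $\sqrt{2r_n}$. Because of the term $\delta\xi_{j0}$, its prior probability given $\xi_{-j}$ is at most $C(\sqrt{r_n}/\delta)^\nu=Cn^{-\nu\varepsilon/2}$. By the Cauchy--Schwarz inequality, its probability given the data and $\xi_{-j}$ is at most $Cn^{-\nu\varepsilon/4}Z_j$. Hence
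\[
\sup_xP(f(x)\le r_n|\text{data})\le Cn^{-\nu\varepsilon/4}\max_jE(Z_j|\text{data}).
\]
Since $f\ge-r_n$, the inequality $\int f\,d\hat\mu_n<0$ forces $\hat\mu_n\{f\le r_n\}\ge1/2$. Its probability, averaged over the prior, is thus at most
\[
2E\hat\mu_n\{f\le r_n\}\le Cn^{-\nu\varepsilon/4}\Big(\sum_jEZ_j^N\Big)^{1/N}\le Cn^{-\nu\varepsilon/4+1/N}.
\]
This tends to zero when $N>4/(\nu\varepsilon)$. \qed

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Andrews, D. W. K. and X. Shi (2013). Inference based on conditional moment inequalities. \emph{Econometrica} 81, 609--666.
\item Armstrong, T. B. (2014a). Weighted KS statistics for inference on conditional moment inequalities. \emph{Journal of Econometrics} 181, 92--116.
\item Armstrong, T. B. (2014b). A note on minimax testing and confidence intervals in moment inequality models. arXiv:1412.5656.
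\item Armstrong, T. B. (2018). On the choice of test statistic for conditional moment inequalities. \emph{Journal of Econometrics} 203, 241--255.
\item Armstrong, T. B. and H. P. Chan (2016). Multiscale adaptive inference on conditional moment inequalities. \emph{Journal of Econometrics} 194, 24--43. arXiv:1212.5729.
\item Bickel, P. J. and Y. Ritov (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. \emph{Sankhy\=a A} 50, 381--393.
\item Birg\'e, L. and P. Massart (1995). Estimation of integral functionals of a density. \emph{Annals of Statistics} 23, 11--29.
\item Bull, A. D. and R. Nickl (2013). Adaptive confidence sets in $L^2$. \emph{Probability Theory and Related Fields} 156, 889--919.
\item Chernozhukov, V., S. Lee and A. M. Rosen (2013). Intersection bounds: estimation and inference. \emph{Econometrica} 81, 667--737.
\item Chetverikov, D. (2018). Adaptive tests of conditional moment inequalities. \emph{Econometric Theory} 34, 186--227.
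\item Donoho, D. L. (1988). One-sided inference about functionals of a density. \emph{Annals of Statistics} 16, 1390--1420.
\item D\"umbgen, L. and V. G. Spokoiny (2001). Multiscale testing of qualitative hypotheses. \emph{Annals of Statistics} 29, 124--152.
\item Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. \emph{Annals of Mathematical Statistics} 19, 293--325.
\item Ji, W., L. Lei and A. Spector (2023). Model-agnostic covariate-assisted inference on partially identified causal effects. arXiv:2310.08115.
\item Juditsky, A. and A. Nemirovski (2002). On nonparametric tests of positivity/monotonicity/convexity. \emph{Annals of Statistics} 30, 498--527.
\item Kallus, N. and A. Zhou (2018). Policy evaluation and optimization with continuous treatments. \emph{Proceedings of AISTATS}.
\item Korobka, Y. and V. Semenova (2026). Debiased inference for bounding wage inequality with many controls. arXiv:2609.37412.
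\item Lepski, O., A. Nemirovski and V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related Fields} 113, 221--253.
\item Manski, C. F. (1990). Nonparametric bounds on treatment effects. \emph{American Economic Review} 80, 319--323.
\item Robins, J., L. Li, E. Tchetgen and A. van der Vaart (2008). Higher order influence functions and minimax estimation of nonlinear functionals. \emph{IMS Collections} 2, 335--421.
\item Semenova, V. (2023). Aggregated intersection bounds and aggregated minimax values. arXiv:2303.00982.
\end{list}

\end{document}
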